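# Faster direct algorithms for discrete obstacle problems with an M-matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact solution of discrete obstacle problems whose matrix is a nonsingular, possibly nonsymmetric, M-matrix of order $n$. For one obstacle we give a randomized direct algorithm that is always correct and takes $O(n^{2.41})$ expected arithmetic operations, independently of the data. On quasi-uniform planar meshes it takes $n^{1.9}$ expected operations, up to logarithmic factors. For two obstacles the expected cost is $O(n^{2.41}+n^{2.4}\log^2\frac{2}{1-\rho})$, where $\rho$ is the spectral radius of the Jacobi matrix. Classical direct algorithms need $O(n^3)$ operations, or $O(n^{2.53})$ with known updating techniques. The improvement comes from choosing correct pivots while only rarely computing the whole residual. All our bounds use fast matrix multiplication.

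**MSC:** 65F05; 65Y20; 90C33

**Keywords:** complementarity problem; obstacle problem; M-matrix; lower solution; direct algorithm

## 1 Introduction

We are concerned with the discrete obstacle problem of finding $u\in\mathbb R^n$ such that

$$u\ge\phi,\qquad Au-b\ge0,\qquad (u-\phi)^T(Au-b)=0,\tag{1.1}$$

and with the two-sided problem of finding $u$ such that

$$\phi\le u\le\psi,\qquad (Au-b)_i\ge0\ \text{ if }u_i<\psi_i,\qquad (Au-b)_i\le0\ \text{ if }u_i>\phi_i.\tag{1.2}$$

Here $b,\phi,\psi\in\mathbb R^n$, $\phi\le\psi$, and $A$ is an M-matrix: its off-diagonal entries are nonpositive and $A^{-1}\ge0$. Both problems have unique solutions.

These problems arise from monotone discretizations of elliptic variational inequalities and from optimal stopping. They are also the subproblems of the quadratically convergent iteration of Zeng, Chen and Xu [1] for semilinear obstacle problems. That analysis assumes exact subproblem solutions, and its authors point out the scarcity of polynomial direct methods for (1.2). We ask how cheaply an exact solution can be computed.

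Chandrasekaran's algorithm [2, 3] solves (1.1) by at most $n$ Gaussian pivots, hence in $O(n^3)$ operations. Direct algorithms for (1.2) and related problems are given in [4–7], and parametric pivoting again yields a cubic bound. Delayed matrix updates [8, 9] reduce the cost of such methods to $O(n^{2.53})$; this is carried out in [10] for the closely related Gittins and Whittle indices. That approach recomputes the residual after every pivot, and it would not go below $n^{2.5}$ even if matrices could be multiplied in quadratic time.

On planar meshes one can update a nested dissection factorization [11], but writing down $n$ residuals already costs $n^2$ operations. Active set methods make many pivots at once, although their iteration counts grow under mesh refinement [12]. The fast methods of [13, 14] for symmetric problems compute approximate solutions, at a cost that depends on the accuracy.

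We prove the following bounds on the expected cost of an exact solution.

- Problem (1.1) takes $O(n^{2.41})$ operations for every M-matrix (Theorem 4.1). The best known exponent for one dense linear system is about $2.37$.
- Problem (1.1) takes $\tilde O(n^{1.9})$ operations on quasi-uniform planar meshes (Theorem 4.2).
- Problem (1.2) takes $O(n^{2.41}+n^{2.4}\log^2\frac2{1-\rho})$ operations, where $\rho$ is the spectral radius of the Jacobi matrix of $A$ (Theorem 5.1).

We count arithmetic operations and comparisons on real numbers, and fair random bits. The symbol $\tilde O$ hides powers of $\log n$. To our knowledge, these are the first bounds below $n^{2.5}$ for dense problems and below $n^2$ for planar ones.

The main observation is a dichotomy. Either a violated constraint can be found from a few sums of residual components, or many constraints are about to be decided permanently. Several tools are borrowed. Lemma 2.1 is a discrete form of the $L^1$ argument of Brezis and Strauss [15]. Finding large components by hashing is standard [16], and sketches of this kind are used in interior point methods [17]. Fixing variables by proximity goes back to Tardos [18]. The two-level updating scheme in Lemma 4.1, with its exponent, is due to van den Brand, Nanongkai and Saranurak [19].

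Section 2 estimates the residual and gives a scheme for searching it. Section 3 presents the algorithm for (1.1), and Section 4 bounds its cost. Section 5 treats (1.2).

## 2 Lower solutions and their residuals

Throughout, $\|\cdot\|$ is the 1-norm, $a^\pm=\max\{\pm a,0\}$ componentwise, $\mathbf 1$ is the vector of ones, and $v(B)=\sum_{i\in B}v_i$. We consider the linear complementarity problem

$$w=Mx+r\ge0,\qquad x\ge0,\qquad x^Tw=0,\tag{2.1}$$

with solution $(x^*,w^*)$, under the assumption

$$m_{jj}-\sum_{i\ne j}|m_{ij}|\ge\theta\ge0\quad\text{for all }j.\tag{2.2}$$

Problem (1.1) takes this form, with an M-matrix $M$, if we put $x=u-\phi$ and multiply the rows by the components of the positive vector $A^{-T}\mathbf 1$.

A *partition* $(F,Z,R)$ divides the indices into free, fixed and undecided ones. A pair $(x,w)$ is *admissible* for it if

$$w=Mx+r,\qquad w_F=0,\qquad x_Z=0,\qquad x_i\ge0\ \text{ and }\ x_iw_i=0\quad(i\in R).$$

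The *residual* $v$ of the pair equals $w$ on $R$ and zero elsewhere. Its *deficit* is $\mu=\|v^-\|$. An admissible pair with $\mu=0$ is a *solution of the partition*. The *basic pair* is the admissible pair with $x_R=0$, so that $x_F=-M_{FF}^{-1}r_F$.

The partition is *correct* if $w^*_F=0$ and $x^*_Z=0$. In that case $(x^*,w^*)$ is a solution of it. A *decision* moves one index from $R$ to $F$ (frees it) or to $Z$ (fixes it).

**Lemma 2.1** *Let $(x,w)$ be admissible for a partition, and let $(x',w')$ be a solution of that partition. For $H\subset R$, let $\tilde x$ be $x'$ with the components in $R\setminus H$ set to zero. Then*

$$\theta\|x-\tilde x\|+\|w-w'\|\le2\sum_{i\in H}w_i^-+\|M(x'-\tilde x)\|.\tag{2.3}$$

*In particular,*

$$\theta\|x-x'\|+\|w-w'\|\le2\mu.\tag{2.4}$$

*Proof* Put $z=x-\tilde x$ and $\delta=w-w'$, so that $Mz=\delta+M(x'-\tilde x)$. Let $\sigma_i=\operatorname{sign}z_i$ if $z_i\ne0$, and $\sigma_i=-\operatorname{sign}\delta_i$ otherwise. By (2.2), $\sigma^TMz\ge\theta\|z\|$.

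We have $\sigma_i\delta_i=-|\delta_i|$ unless $z_i\delta_i>0$. The product $z_i\delta_i$ vanishes on $F\cup Z$ and equals $-x_iw_i'\le0$ on $R\setminus H$. On $H$ it equals $-x_iw'_i-x'_iw_i$. This is positive only if $x'_i>0$ and $w_i<0$, and then $|\delta_i|=w_i^-$. Hence

$$\sigma^T\delta\le-\|\delta\|+2\sum_{i\in H}w_i^-,$$

which gives (2.3). Taking $H=R$ gives (2.4). □

For a correct partition, (2.4) shows that any index with $w_i>2\mu$ has $w_i^*>0$ and may be fixed. The next lemma contains the classical rule [2] for freeing an index, which produces increasing lower solutions.

**Lemma 2.2** *Let $M$ be an M-matrix satisfying (2.2), and let $(x,w)$ be the basic pair of a correct partition. If $j\in R$ and $w_j<0$, then freeing $j$ preserves correctness. The new basic pair $(x',w')$ satisfies*

$$w'_i\le w_i\quad(i\in R\setminus\{j\}),\qquad\sum_{i\in R\setminus\{j\}}(w_i-w_i')\le|w_j|.\tag{2.5}$$

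*In particular, the deficit does not increase.*

*Proof* We have $x^*\ge x$ outside $F$, and $(M(x^*-x))_F=0$. Since $M_{FF}^{-1}\ge0$, it follows that $x^*\ge x$. If $x_j^*=0$, then $w_j^*\le w_j<0$, which is impossible. Thus $w^*_j=0$.

Let $F'=F\cup\{j\}$. On $F'$ we have $x'-x=|w_j|M_{F'F'}^{-1}e_j\ge0$, so $w'\le w$ outside $F'$. Moreover $\mathbf 1^T(w'-w)=\mathbf 1^TM(x'-x)\ge0$ by (2.2). This proves (2.5). □

We now describe how the residual is searched. Fix a constant $\nu$ and a prime $q$ with $q^\nu\ge n$. Label the indices by distinct polynomials $\chi_i$ of degree less than $\nu$ over $\mathbb F_q$, and define the *buckets*

$$B_{\alpha\beta}=\{i:\chi_i(\alpha)=\beta\},\qquad\alpha,\beta\in\mathbb F_q.$$

For uniformly random $\alpha$, two given indices share a bucket with probability at most $\nu/q$. We also divide the indices into disjoint *cells*, to be chosen in Section 4.

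Let $B$ be a bucket or the whole index set. A *probe* returns one of the following:

- (a) the sums $v(B_{\alpha\beta})$ for one $\alpha$ and all $\beta$;
- (b) the sums $v(B\cap P)$ for one $B$ and all cells $P$;
- (c) the components of $v$ in one cell.

A *scan* returns all of $v$.

**Scheme 2.1**

*Step 1.* Draw $\alpha$ uniformly. If no sum $v(B_{\alpha\beta})$ is negative, return nothing.

*Step 2.* Draw $B=B_{\alpha\beta}$ with probability proportional to $v(B_{\alpha\beta})^-$.

*Step 3.* Choose a cell $P$ minimizing $v(B\cap P)$. Return an index $j\in B\cap P$ minimizing $v_j$.

The scheme uses three probes, and any returned index has $v_j<0$. Draws with real weights reduce to biased coin tosses, each of which takes $O(1)$ expected operations with fair bits.

**Lemma 2.3** *Let $\mu>0$, and let $H$ satisfy*

$$|H|\le s\le\frac q{100\nu},\qquad\sum_{i\in H}v_i^-\ge\frac\mu4,\qquad\sum_{i\notin H}|v_i|\le3\mu.$$

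*Then Scheme 2.1 returns an element of $H$ with probability at least $1/32$.*

*Proof* Call $j\in H$ large if $v_j\le-\mu/(8s)$. The sum of $|v_j|$ over the large indices is at least $\mu/8$.

Call a large $j$ isolated if its bucket contains no other element of $H$, and the other components in the bucket have total modulus at most $|v_j|/2$. By the union bound and Markov's inequality, $j$ fails to be isolated with probability at most

$$\frac{s\nu}q+\frac{3\mu\nu/q}{\mu/(16s)}=\frac{49s\nu}q<\frac12.$$

The negative parts of the bucket sums total at most $\mu$. Hence Step 2 selects the bucket of an isolated $j$ with probability at least $|v_j|/(2\mu)$. Step 3 then returns $j$, because $|v_j|$ exceeds the total modulus of the rest of the bucket. Summing over the large indices gives $\frac12\cdot\frac12\cdot\frac18$. □

No upper bound on the positive components in $H$ is required. This is what makes the next algorithm independent of the magnitudes of the data.

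## 3 Direct algorithm for the complementarity problem

In this section and the next, $M$ is an M-matrix satisfying (2.2), and $(x,w)$ is the current basic pair.

**Algorithm 3.1** Start with all indices undecided.

*Step 1.* Scan. If $\mu=0$, compute $x$ and stop.

*Step 2.* Record $\hat w=v^+$ and $\hat\mu=\mu$. Fix every $i\in R$ with $w_i>2\mu$. Then free, one at a time, all indices found negative by the scan.

*Step 3.* Make up to $\lceil32\ln n\rceil$ trials. In each trial, run Scheme 2.1, and also draw $i\in R$ with probability proportional to $\Delta_i=\hat w_i-w_i$, unless $\Delta_R=0$. As soon as an index with negative residual is obtained, free it and begin Step 3 again. If all trials fail, go to Step 1.

The draw from $\Delta$ takes two probes: we first draw a cell and then an index in it. The sums of $\hat w$ over the undecided indices of each cell are stored explicitly.

**Theorem 3.1** *Algorithm 3.1 always returns $x^*$. It makes at most $n$ decisions and $O(n\log n)$ probes. The expected number of scans is $O(1+(n/q)\log n)$.*

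*Proof* By (2.5), a negative component stays negative until it is freed. Lemma 2.2 and (2.4) therefore show that the partition is always correct and that $\mu$ never increases. When $\mu=0$, (2.4) gives $w=w^*$, and so $x=x^*$. Every execution of Step 2 frees an index. Hence Step 3 is executed at most $2n$ times, and it remains only to count the scans.

When $\hat w$ is recorded, $\Delta_R=w_R^-$. Freeing $j$ removes the term $\Delta_j\ge|w_j|$ from $\Delta(R)$. By (2.5), it increases the other terms by at most $|w_j|$ in total. Thus, until the next scan,

$$\Delta_R\ge w_R^-,\qquad\Delta(R)\le\hat\mu.$$

So the draw from $\Delta$ finds a negative component with probability at least $\mu/\hat\mu$.

For $\mu>0$, put $s=q/(100\nu)$ and

$$H=\{i\in R:\ w_i<0\ \text{ or }\ w_i^*>\mu/n\}.$$

By (2.4), $\sum_{i\notin H}|v_i|\le2\mu+\mu$. Hence Lemma 2.3 applies whenever $|H|\le s$.

Call an execution of Step 3 unlucky if it fails although $\mu>0$ and either $\mu\ge\hat\mu/2$ or $|H|\le s$. Each execution is unlucky with probability at most $(31/32)^{32\ln n}\le1/n$. The expected number of unlucky executions is thus at most two.

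Call a scan regular if it is neither the first nor the last and does not follow an unlucky execution. At a regular scan, $|H|>s$ and $\mu<\hat\mu/2$. In particular, $\mu$ at least halves from one regular scan to the next.

Let $i\in H$ at a regular scan. If $w_i<0$, then $i$ is freed immediately. Otherwise $w_i^*>\mu/n$, and $\lceil\log_2 4n\rceil$ regular scans later we have $w_i^*>4\mu$. If $i$ is still undecided at that time, then $w_i>2\mu$ by (2.4), and $i$ is fixed.

Each index therefore belongs to $H$ at no more than $\log_2n+4$ regular scans. Consequently there are at most $n(\log_2n+4)/s$ regular scans. □

## 4 Arithmetic complexity of the direct algorithm

Let $\omega(a)$ be the exponent for multiplying an $N\times N^a$ matrix by an $N^a\times N$ matrix. It is unchanged when the three dimensions are permuted. We use the bounds of Le Gall and Urrutia [20]:

$$\omega(0.65)<2.13,\qquad\omega(0.85)<2.259,\qquad\omega(1)<2.38.\tag{4.1}$$

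Recursive block elimination inverts a matrix of order $N$ with nonzero principal minors in $O(N^{2.38})$ operations.

We first consider general matrices. Take $\nu=2$, $q=\Theta(\sqrt n)$, and cells of at most $q$ consecutive indices, $O(q)$ in number. Each bucket then has at most $q$ elements. Put

$$k=\lceil n^{0.85}\rceil,\qquad\ell=\lceil k^{0.65}\rceil.$$

Let the rows of $Q$ be the indicator vectors of the buckets and the cells, and form the tableau

$$G^0=\begin{pmatrix}I\\Q\end{pmatrix}\begin{pmatrix}M&I&r&p\end{pmatrix}.$$

It has $O(n)$ rows and columns. The vector $p$ is needed only in Section 5 and may be zero here.

Freeing $i$ is represented by a pivot at $(i,i)$, and fixing $i$ by a pivot at $(i,n+i)$. The submatrix of pivot rows and columns is block triangular with diagonal blocks $M_{FF}$ and $I$, so it is nonsingular.

Let $\xi$ be supported on nonpivot columns. Its *completion* $\bar\xi$ is obtained by filling in the pivot columns so that $G^0\bar\xi$ vanishes on the pivot rows. If $\xi$ selects the column $r$, then $G^0\bar\xi$ consists of $v$ and $Qv$, where $v$ is the residual of the basic pair.

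**Lemma 4.1** *Any sequence of at most $n$ decisions, given one at a time, can be processed in $O(n^{2.409})$ operations in total so that the following holds between decisions. For any $\xi$ with at most $\ell$ nonzero components, after $O(k\ell)$ operations each component of $G^0\bar\xi$ is available in $O(k)$ operations.*

*Proof* Split the pivots chronologically into groups $K_0,K_1,K_2$, with $|K_1|<k$ and $|K_2|<\ell$. Store the Schur complement $G$ of $G^0$ with respect to $K_0$. Let the subscripts $1,2$ denote the pivot rows or columns of $K_1,K_2$, and let a dot denote all rows or columns. Store also

$$X=G_{11}^{-1}G_{1\cdot},\qquad Y=(G_{22}-G_{21}X_{\cdot2})^{-1}.$$

The components of $\bar\xi$ belonging to $K_2$ and $K_1$ are

$$\bar\xi_2=-Y\big(G_{2\cdot}\xi-G_{21}(X\xi)\big),\qquad\bar\xi_1=-X\xi-X_{\cdot2}\bar\xi_2.$$

They cost $O(k\ell)$ operations. A nonpivot component of $G^0\bar\xi$ is then the product of a row of $G$ with the $O(k)$ numbers in $\xi,\bar\xi_1,\bar\xi_2$.

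A new pivot joins $K_2$. This adds a row and a column to $Y^{-1}$, computed in $O(k\ell)$ operations. The bordering formula updates $Y$ in $O(\ell^2)$ operations.

When $|K_2|=\ell$, merge $K_2$ into $K_1$ by computing

$$X'=Y(G_{2\cdot}-G_{21}X),\qquad X\leftarrow\begin{pmatrix}X-X_{\cdot2}X'\\X'\end{pmatrix}.$$

This requires $O(n/k)$ products with dimensions $k,k,\ell$, hence $O(nk^{1.13})$ operations. If now $|K_1|\ge k$, merge $K_1$ into $K_0$ by computing $G-G_{\cdot1}X$ in $O(n^{2.259})$ operations.

Including the formation of $G^0$, the total is

$$O\Big(n^{2.38}+nk\ell+\frac n\ell\,nk^{1.13}+\frac nk\,n^{2.259}\Big)=O(n^{2.409}).\qquad□$$

**Theorem 4.1** *For every M-matrix $A$ and all $b,\phi\in\mathbb R^n$, problem (1.1) can be solved exactly in $O(n^{2.41})$ expected operations.*

*Proof* The row scaling and the final linear solve cost $O(n^{2.38})$. Run Algorithm 3.1 using Lemma 4.1, and recompute the completion of the column $r$ after each decision.

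Every probe reads $O(q)$ components of $G^0\bar\xi$; for a probe (b) on a bucket, we read the elements of the bucket individually. Thus a probe costs $O(qk)$ and a scan costs $O(nk)$. By Theorem 3.1, probes and scans together cost $O(n^{1.5}k\log n)=\tilde O(n^{2.35})$ in expectation. □

We turn to planar problems. Call $A$ a *planar mesh matrix* if its indices are assigned to the squares of a grid of side $O(\sqrt n)$, with $O(1)$ indices per square, so that $a_{ij}\ne0$ only when the squares of $i$ and $j$ coincide or touch. The assignment is part of the input. This covers finite differences and finite elements on quasi-uniform meshes of a fixed polygon. The sizes of the entries are unrestricted.

We use nested dissection [11, 21]. Enlarge the grid to side $2^L-1$. Cut it along its middle column, cut both halves along their middle rows, and continue down to single squares. For a node $\tau$ of the resulting binary tree, define:

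- $V_\tau$, the indices in its rectangle;
- $S_\tau$, the indices on its cut, with $S_\tau=V_\tau$ at a leaf;
- $\partial_\tau$, the indices in the squares that touch the rectangle from outside.

At depth $h$ we have $|S_\tau\cup\partial_\tau|=O(f_h)$, where $f_h=(n2^{-h})^{1/2}$. The cuts of the ancestors of $\tau$ contain $\partial_\tau$ and have $O(\sqrt n)$ indices altogether.

Now take $\nu=10$, $q=\Theta(n^{0.1})$, and a depth $h_0$ with $2^{h_0}=\Theta(q^2)$. The cells are the sets $V_\tau$ at depth $h_0$, together with the blocks obtained by splitting each cut of smaller depth into blocks of $O(\sqrt n/q)$ indices. There are $O(q^2)$ cells.

**Lemma 4.2** *Let $C$ be a planar mesh matrix with nonzero principal minors. In $\tilde O(qn^{1.2})$ operations one can represent $C^{-1}=\Phi^T\Psi$ so that each $E\in\{\Phi,\Psi\}$ has the following properties.*

*(i) Both $E$ and $E^T$ can be applied to a vector in $\tilde O(n)$ operations.*

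*(ii) Each column of $E$ has $O(\sqrt n)$ nonzero entries. If $z$ is supported in a cell $P$, then $Ez$ is supported in $P$ and $O(\sqrt n)$ further indices.*

*(iii) For such $z$, computing $Ez$ takes $\tilde O(n/q)$ operations. So does computing $(E^Tg)_P$ for any stored vector $g$.*

*Proof* Eliminate the blocks $S_\tau$ in order of decreasing depth. When $S_\tau$ is eliminated, it is coupled only to $\partial_\tau$. The row and column operations give $\Psi C\Phi^T=I$. Each of $\Phi,\Psi$ is a product of factors $E_\tau$, and $E_\tau$ differs from the identity only in rows $S_\tau\cup\partial_\tau$ and columns $S_\tau$.

Computing the factors costs $O(\sum_h2^hf_h^{2.4})=O(n^{1.2})$. Their total size is $O(n\log n)$, which gives (i). On a vector supported in $S_\tau$, only the factors of $\tau$ and its ancestors act. On a vector supported in $V_\tau$, the factors of the descendants act as well. This gives (ii).

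Let $\Gamma$ be the union of the cuts of depth less than $h_0$. We store the columns $Ee_j$ for $j\in\Gamma$. To compute them, a factor $E_\tau$ at depth $h<h_0$ must be applied to $|\Gamma\cap V_\tau|=O(qf_h)$ vectors. This costs $O(qf_h^{2.4})$ for each such factor, and $O(qn^{1.2})$ in total.

Let $z$ be supported in a cell $V_\tau$. Applying the factors of the subtree of $\tau$ costs $\tilde O(n/q^2)$ and gives a vector supported in $V_\tau\cup\partial_\tau$. The remaining factors leave its part in $V_\tau$ unchanged. They map its part in $\partial_\tau$ to a combination of $O(\sqrt n/q)$ stored columns, which costs $O(n/q)$. For a cell in $\Gamma$, only this last step is needed. Transposing these operations computes $(E^Tg)_P$ at the same cost. □

**Theorem 4.2** *If the M-matrix $A$ is a planar mesh matrix, then problem (1.1) can be solved exactly in $\tilde O(n^{1.9})$ expected operations for all $b,\phi\in\mathbb R^n$.*

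*Proof* Let the $j$th column of $C$ be $Me_j$ for $j\in F$, and $e_j$ otherwise. Then $C$ is a planar mesh matrix with positive principal minors, and $\zeta=C^{-1}r=w-x$. In particular, $\zeta_R=v_R$.

Divide the run of Algorithm 3.1 into periods of $k'=\lceil n^{0.4}\rceil$ decisions. Let $C_0,R_0,\zeta^0$ be the values at the start of a period, and apply Lemma 4.2 to $C_0$. For each cell $P$, and each $B$ that is a bucket or the whole index set, store

$$C_0^{-T}\mathbf 1_{B\cap R_0},\qquad\Phi\mathbf 1_{B\cap P\cap R_0},\tag{4.2}$$

where $\mathbf 1_S$ is the indicator vector of $S$. Store also the corresponding sums of $\zeta^0$. This preparation costs

$$\tilde O(qn^{1.2}+q^2n+q^4\cdot n/q)=\tilde O(n^{1.3})$$

per period, hence $\tilde O(n^{1.9})$ in total.

Let $K$ be the set of indices decided in the current period. For $j\in K$, put $c_j=Me_j-e_j$ if $j$ was freed, and $c_j=0$ otherwise. Each $c_j$ has $O(1)$ nonzero entries, and $C=C_0+\sum_{j\in K}c_je_j^T$. Therefore

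$$\zeta=\zeta^0-C_0^{-1}\sum_{j\in K}\zeta_jc_j=\zeta^0-\Phi^Tg,\qquad g=\sum_{j\in K}\zeta_j\Psi c_j.\tag{4.3}$$

Restricting to $K$ gives $(I+\Theta)\zeta_K=\zeta_K^0$, where $\Theta_{ij}=(\Phi e_i)^T\Psi c_j$. The determinant of $I+\Theta$ is $\det C/\det C_0\ne0$.

At a decision on $j$, compute $\Phi e_j$ and $\Psi c_j$, which have $O(\sqrt n)$ nonzero entries. Then border $I+\Theta$, update its inverse, and recompute $\zeta_K$ and $g$. The cost is

$$\tilde O(n/q+k'\sqrt n+k'^2)=\tilde O(n^{0.9}).$$

A sum of $v$ is obtained from the corresponding sum of $\zeta$ over $R_0$ by subtracting the known terms in $K$. By (4.2) and (4.3), the probes have the following costs.

- Probe (a) costs $O(qk')$, using the first vectors in (4.2).
- Probe (b) costs $O(k'\sqrt n+q^2\sqrt n)$, using the second vectors. This follows from Lemma 4.2(ii), since the cells are disjoint and $g$ has $O(k'\sqrt n)$ nonzero entries.
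- Probe (c) costs $\tilde O(n/q)$ by Lemma 4.2(iii).

Every probe thus costs $\tilde O(n^{0.9})$. A scan costs $\tilde O(n)$, and by Theorem 3.1 the expected number of scans is $\tilde O(n^{0.9})$. The initial scaling and the final solve are covered by Lemma 4.2. □

## 5 Extension to the two-sided obstacle problem

Let $D$ be the diagonal of $A$, and let $J=I-D^{-1}A$. In this section we assume only that $D$ is positive and that the spectral radius $\rho$ of $|J|$ is less than one. Every M-matrix satisfies these conditions.

Problem (1.2) says that $u=\min\{\psi,\max\{\phi,Ju+D^{-1}b\}\}$. Equivalently, $u=\psi-x^2$, where

$$x^1=(-Jx^2+J\psi+D^{-1}b-\phi)^+,\qquad x^2=(\psi-\phi-x^1)^+.$$

This is problem (2.1) with

$$M=I-W,\qquad W=\begin{pmatrix}0&-J\\-I&0\end{pmatrix},$$

and $|W|$ has spectral radius $\sqrt\rho$. From now on $n$ denotes the order of $W$.

For $\kappa=2,4,8,\dots$, attempt to solve $((1-1/\kappa)I-|W|^T)g=\mathbf 1$ by block elimination, until a positive $g$ is found. This happens once $1-1/\kappa>\sqrt\rho$. Hence $\kappa=O(1/(1-\rho))$, and the search costs $O(n^{2.38}\log\kappa)$. After rescaling $x,w,r$ by $\operatorname{diag}(g)$, we have $\|W\|\le1-1/\kappa$. Thus (2.2) holds with $\theta=1/\kappa$, and $\|M\|\le2$. By (2.4), each partition has at most one solution.

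Lemma 2.2 is no longer available, because $M$ has positive off-diagonal entries. We replace it by the parametric method of Pang and Chandrasekaran [4], with some freedom in the choice of the parametric vector. Put $\Lambda=n\kappa$ and $d=(I-|W|)^{-1}\mathbf 1$, so that $d\le\Lambda\mathbf 1$. Let $p$ satisfy

$$W^-d+\tfrac14\mathbf 1\le p\le W^-d+\tfrac12\mathbf 1.\tag{5.1}$$

Write $(x(t),w(t))$ for the basic pair with $r$ replaced by $r+tp$.

**Lemma 5.1** *For every partition there is a vector $y$ with $\frac14\le y_i\le\Lambda$ such that*

$$x_i(t)=x_i(0)-ty_i\quad(i\in F),\qquad w_i(t)=w_i(0)+ty_i\quad(i\notin F).\tag{5.2}$$

*The solution of the partition can be found by at most $|R|$ pivots. If the partition is correct, $t>0$, $w_R(t)\ge0$, and $w_j(t)=0$ for some $j\in R$, then $w_j^*=0$.*

*Proof* Let $z$ equal $M_{FF}^{-1}p_F$ on $F$ and zero elsewhere. Then (5.2) holds with $y=p+Wz$. The vector $z$ is the fixed point of the contraction that maps $z'$ to $p+Wz'$ on $F$ and to zero elsewhere. If $0\le z'\le d$, then

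$$\tfrac14\mathbf 1\le p+Wz'\le|W|d+\tfrac12\mathbf 1\le d.$$

Hence $0\le z\le d$, and the bounds on $y$ follow.

Start from any $t>0$ with $w_R(t)\ge0$; every sufficiently large $t$ will do. Lower $t$ to zero, freeing each undecided index when its component of $w(t)$ vanishes. Freeing it does not change the current pair, and its component of $x$ increases afterwards. At $t=0$ we therefore have the solution of the original partition. For the last assertion, free $j$ first and use uniqueness. □

Following this path exactly would require the whole residual at every pivot. Instead, each round below first reduces the deficit using a small set of indices. It then follows the path by sampling, over a range of $t$ whose endpoints have ratio $O(\Lambda^4)$.

We use the parameters $q,k,\ell$ and the cells of Lemma 4.1. Put $s=\lceil n^{0.46}\rceil$ and $\gamma=c\lceil\log_2\Lambda\rceil$, where $c$ is a sufficiently large constant. We may assume that $n$ is large, since bounded $n$ is covered by Lemma 5.1. Then $s\le q/200$ and $128s+1\le\ell$.

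To *inspect* $i\in R$ at parameter $t$, compute $w_i(t)$ and proceed as follows.

- If $w_i(t)<0$, abandon the run.
- If $0\le w_i(t)\le t/4$, decrease $p_i$ by $w_i(t)/t$ and free $i$.
- Otherwise record $\hat w_i=w_i(t)$.

In the second case $w_i(t)$ becomes zero, and no other component of $w(t)$ changes.

**Algorithm 5.1** Start with all indices undecided and $p=W^-d+\frac12\mathbf 1$. Repeat the following round.

*Step 1.* Start with the basic pair and $T=\emptyset$. Run Scheme 2.1 a total of $128s$ times. Whenever it returns an index, add that index to $T$ and replace the pair by the solution of the partition $(F,\,Z\cup(R\setminus T),\,T)$. Residuals are always taken with respect to $(F,Z,R)$.

*Step 2.* Scan, and let $\mu$ be the deficit. If $\mu=0$, compute $x$ and stop. Otherwise free all $i\in T$ with $x_i>2\kappa\mu$, and fix all $i\in R$ with $w_i>2\mu$.

*Step 3.* Put $t=t_0=96\Lambda\mu$ and $t_1=\mu/(32\Lambda^3)$, and inspect every $i\in R$. While $t>t_1$ and $R\ne\emptyset$, make the following *move*. Let

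$$\Sigma=\sum_{i\in R}\frac{y_i}{\hat w_i},\qquad\pi_i=\frac{y_i}{\hat w_i\Sigma}.$$

Replace $t$ by $\max\{t_1,\,t-1/(\gamma\Sigma)\}$, and inspect one index drawn from $\pi$.

*Step 4.* Scan the basic pair at $t=0$, and let $\mu'$ be its deficit. Fix all $i\in R$ with $w_i>2\mu'$.

Each $p_i$ is decreased at most once, and by at most $1/4$. So (5.1) always holds.

For the analysis, suppose that a round begins with a correct partition. Let $H\subset R$ consist of $s$ indices with the largest values of $x_i^*+w_i^*$, and let $m$ be the smallest of these $s$ values. If $|R|<s$, put $H=R$ and $m=0$.

**Lemma 5.2** *With probability at least $1-e^{-s}$, Step 1 ends with $\mu\le4nm$.*

*Proof* The deficit does not increase in Step 1. Indeed, when $j$ is added, apply (2.4) to the partition with undecided set $T\cup\{j\}$. It shows that $w$ changes by at most $2|w_j|$ in norm. At least $|w_j|$ of this change occurs in component $j$, which becomes nonnegative. The other components therefore change by at most $|w_j|$ in total.

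Suppose that $\mu>4nm$. By (2.3),

$$\mu\le\|w-w^*\|\le2\sum_{i\in H}w_i^-+2nm,$$

so $\sum_{i\in H}v_i^-\ge\mu/4$. By (2.4), $\sum_{i\notin H}|v_i|\le2\mu+nm\le3\mu$. Lemma 2.3 shows that the next trial returns an element of $H$ with conditional probability at least $1/32$. This element is new, since $w_T\ge0$.

There can be at most $s$ such successes. The probability that $\mu>4nm$ throughout is thus at most the probability that a binomial variable with parameters $128s$ and $1/32$ does not exceed $s$. By Chernoff's inequality, this is at most $e^{-s}$. □

Call a round *good* if Step 1 ends with $\mu\le4nm$ and, throughout the moves of Step 3,

$$w_i(t)\ge\hat w_i/2\qquad(i\in R).\tag{5.3}$$

**Lemma 5.3** *A good round that begins with a correct partition preserves correctness, and either returns $x^*$ or decides at least $s$ indices. In any round that begins with a correct partition, at most $O(n\gamma\log\Lambda)$ moves are made while (5.3) holds.*

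*Proof* If $\mu=0$ in Step 2, then $x=x^*$ by (2.4). Let $\mu>0$. By (2.4), the decisions of Step 2 are correct, and the indices left undecided satisfy $x_i^*\le4\kappa\mu$ and $w_i^*\le4\mu$.

Apply (2.3) to the new basic pair, with the empty set in place of $H$. It gives $\|w(0)-w^*\|\le8\Lambda\mu$, so $|w_i(0)|\le12\Lambda\mu=t_0/8$ on $R$. By (5.2),

$$0<w_i(t_0)\le2\Lambda t_0\qquad(i\in R).$$

While (5.3) holds, $w_R(t)\ge0$. By Lemma 5.1, the decisions of Step 3 are then correct.

During these moves each undecided $w_i(t)$ decreases and stays in $[t_1/8,\,2\Lambda t_0]$. Since $w_i(t)\le\hat w_i$, a move that is not truncated at $t_1$ lowers the logarithms of these components by a total of at least

$$\frac1{\gamma\Sigma}\sum_{i\in R}\frac{y_i}{\hat w_i}=\frac1\gamma.$$

Each logarithm can fall by only $O(\log\Lambda)$, because $t_0/t_1=3072\Lambda^4$. This bounds the number of moves.

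In a good round, Step 3 ends with $w_R(t_1)\ge0$, so $\mu'\le n\Lambda t_1$ by (5.2). By (2.4), Step 4 is correct, and every index still undecided after it satisfies

$$x_i^*+w_i^*\le\max\{2\kappa\mu',4\mu'\}\le4\Lambda^2t_1=\frac\mu{8\Lambda}<\frac\mu{4n}\le m.$$

Thus all of $H$ has been decided. Since $m>0$, we have $|H|=s$. □

**Theorem 5.1** *Let $A$ have positive diagonal $D$, and let $|I-D^{-1}A|$ have spectral radius $\rho<1$. For all $b$ and all finite $\phi\le\psi$, problem (1.2) can be solved exactly in*

$$O\Big(n^{2.41}+n^{2.4}\log^2\frac2{1-\rho}\Big)$$

*expected operations.*

*Proof* Abandon a run if it exceeds $n/s+1$ rounds, or if a round exceeds the bound on moves in Lemma 5.3. Check any returned vector against (2.1). Restart after an abandoned run or a failed check. The final answer is then always correct, and by Lemma 5.3 a run succeeds if all its rounds are good.

We bound the probability that (5.3) fails. Consider the moves following an inspection of $i$, until its next inspection. Each lowers $w_i(t)$ by at most $\pi_i\hat w_i/\gamma$. For (5.3) to fail, $i$ must therefore escape being drawn during moves whose probabilities $\pi_i$ sum to more than $\gamma/2-1$.

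Since $(1-\pi)e^\pi\le1$, the indicator that $i$ has not been drawn, multiplied by $\exp(\sum\pi_i)$, is a nonnegative supermartingale. The event in question thus has probability at most $e^{1-\gamma/2}$. A run contains $O(n^2\gamma\log\Lambda)$ inspections, so for large $c$ these probabilities sum to at most $1/4$. The failures in Lemma 5.2 contribute at most $(n/s+1)e^{-s}\le1/4$. Hence a run succeeds with probability at least $1/2$.

It remains to bound the cost of a run. Lemma 4.1 applies because the principal minors of $M$ are nonzero. The decisions, together with the completions of the columns $r$ and $p$ after each of them, cost $O(n^{2.409})$. These completions give any $w_i(t)$ or $y_i$, $i\in R$, in $O(k)$ operations. Decreasing $p_i$ subtracts a multiple of column $n+i$ from column $p$ in $G$ and $X$, at cost $O(n)$.

No decisions occur during Step 1. We store the completion of each column in $T$. When $T$ grows, extending the reduced tableau on the rows $T$ and the columns $T,r,p$ costs $O(k\ell+sk)$. Lemma 5.1 solves this small problem in $O(s^3)$ operations. The new residual corresponds to a vector $\xi$ with at most $|T|+1\le\ell$ nonzero components, so the next trial costs $O(k\ell+qk)$. A run has $O(n)$ trials, and their total cost is $O(n^{2.403})$.

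In Step 3, $y_R$ is a known combination of $O(k)$ columns of $G$, namely column $p$ and the pivot columns of $K_1\cup K_2$. For each such column $j$, keep the partial sums of $G_{ij}/\hat w_i$, $i\in R$, in a balanced binary tree.

Building one tree costs $O(n)$. We build $O(k)$ trees after the initial inspections, and $O(1)$ more at each later decision. Computing $\Sigma$, drawing from $\pi$ by descending the trees, and changing or deleting one weight each cost $O(k\log n)$. The inspections, moves, scans and trees therefore cost

$$O\Big(\frac ns\cdot n\log^2\Lambda\cdot k\log n\Big)=O(n^{2.4}\log^2\kappa)$$

per run. The scaling, the computation of $d$, the final solve and the check also fit within the stated bound. □

**Remark 5.1** The subproblems of the monotone iterations in [1] have matrices of the form $A$ plus a nonnegative diagonal matrix. These are M-matrices with the sparsity of $A$, and their Jacobi spectral radius does not exceed that of $A$. Theorems 4.1, 4.2 and 5.1 therefore apply to the corresponding subproblems uniformly in the nonlinearity. If $1-\rho\ge n^{-O(1)}$, as for the five-point Laplacian, the two-sided bound is $O(n^{2.41})$.

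## 6 Conclusions

The pivots of a direct method for an obstacle problem can be chosen from a small part of the information in the residual. For one obstacle this gives exact algorithms with expected costs $O(n^{2.41})$ for arbitrary M-matrices and $\tilde O(n^{1.9})$ on quasi-uniform planar meshes. For two obstacles the first exponent is retained, with a polylogarithmic dependence on the Jacobi spectral gap.

We have not removed that dependence, and we have not proved a subquadratic planar bound for two obstacles. Our bounds count exact arithmetic operations and rest on fast matrix multiplication, so they make no claim about practical running times. It remains open whether (1.1) can be solved with the same exponent as a linear system.
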